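# Trend Estimation under Unknown Correlation in Dynamic Tensor Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic tensor recommender systems explain the record of each user-item-context cell by a few shared trend functions and a serially correlated error. Both create dependence within a record, and in sparse data the latent factors that would tell them apart cannot be estimated. In this article, we ask how many records are needed to recover the span of the trends when the error covariance function is unknown.

Let $N$ be the expected number of uniformly sampled cells and $n$ the size of the largest mode. We fix the tensor order, rank and spline basis. We assume Gaussian serial errors, moment conditions on the signal, and mode sizes and record lengths above fixed constants. The minimax squared error is then of order $\min\{1,\,1/N+n/N^2\}$, and a linear-time estimator attains it at irregular time points. No distribution is assumed for the factors. The proof shows instead that a low-rank tensor cannot imitate Gaussian white noise on pairs of cells that share a subject.

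In contrast, weighted least squares with a misspecified working covariance can have squared error at least of order $n^2/N^2$ for $n\le N=o(n^2)$, already in rank one. Without the Gaussian assumption, and for modes of equal size, the number of records needed rises from order $\sqrt n$ to order $n$.

**Keywords**: Incidental parameters, Intra-cluster correlation, Minimax rate, Non-Gaussian component analysis, Working covariance

## 1 Introduction

Recommender systems often collect a short time series, or record, for each observed combination of user, item and context. The dynamic tensor recommender system (DTRS) of Zhang, Bi, Tang and Qu (2020) writes every record as a combination of common spline trends, with weights that are products of latent factors. The errors within a record are correlated. Following Liang and Zeger (1986), their unknown covariance is replaced by a working covariance, and the authors find numerically that the method tolerates its misspecification.

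However, two difficulties arise that are absent from ordinary longitudinal regression. First, a trend with an unobserved weight is itself a source of correlation. If the weight is Gaussian, one record cannot distinguish the trend from a principal component of the error. Second, the weights become known only when the tensor can be completed. This requires a number of records at least proportional to the number $n$ of subjects in the largest mode. For general noisy tensors of order $d$, efficient algorithms are believed to require about $n^{d/2}$ (Barak and Moitra, 2016). It is therefore natural to ask whether trends can be separated from correlation without completing the tensor.

Existing approaches avoid this question through their assumptions. For a fixed number of time points, principal components require serially uncorrelated, homoskedastic errors (Bai, 2003), and heteroskedastic PCA is designed for a diagonal error covariance (Zhang, Cai and Wu, 2022). The guarantees for functional tensor SVD concern fully observed tensors (Han, Shi and Zhang, 2021), while Larsen et al. (2024) give algorithms for misaligned times. An arbitrary Gaussian error covariance is allowed in errors-in-variables regression (Geary, 1942; Reiersøl, 1950), non-Gaussian component analysis (Blanchard et al., 2006) and noisy independent component analysis (Arora et al., 2012). These methods assume that the signal is non-Gaussian, which can fail for the entries of a rank-one tensor.

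In this article, we show that low rank supplies the missing non-Gaussianity, provided that records are examined in pairs. We combine this fact with the estimating equations of Blanchard et al. (2006) to estimate the span of the trends without fitting any factor.

The article makes two main contributions. First, under the conditions of Section 4, which include Gaussian serial errors and a minimum record length, we determine the minimax rate $\min\{1,1/N+n/N^2\}$. Consistency is possible exactly when $N/\sqrt n\to\infty$, and the parametric rate holds from $N\asymp n$ onward. To our knowledge, this is the first guarantee in this sparse regime that is uniform over both the factors and the error covariance function.

Second, we quantify two obstacles. In a rank-one model on a common time grid, a misspecified working covariance can prevent the parametric rate throughout $n\le N=o(n^2)$. If the error distribution is unrestricted, no estimator is uniformly consistent for $N\le n/2$ when all modes have size $n$.

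Section 2 sets up the model, and Section 3 constructs the estimator. Section 4 states the theorems. Section 5 gives two examples that mark their limits, and Section 6 discusses open questions. The theorems are proved in the Supplementary Material.

## 2 Notation and Background

Let $d\ge2$, let $\mathbb I=[n_1]\times\cdots\times[n_d]$ be the set of cells $i=(i_1,\ldots,i_d)$, and put $n=\max_kn_k$. An element of $[n_k]$ is a subject of mode $k$. We write $\operatorname{avg}$ for the average over $\mathbb I$, and $\gamma_a$ for the $a$th moment of $N(0,1)$. A tensor has rank at most $R$ if it is a sum of $R$ outer products of vectors.

The DTRS model is
$$
y_i(t)=\sum_{j=1}^rh_j(t)\,p^1_{i_1j}\cdots p^d_{i_dj}+g(t)\,q^1_{i_1}\cdots q^d_{i_d}+\varepsilon_i(t),
$$
where the factors $q^k$ are constant on subgroups. We count the subgroup term as one more rank-one component and let $R$ be the total number of components. Let $\mathbf B(t)\in\mathbb R^M$ be a fixed bounded basis of a spline space containing all the trends. The model becomes
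$$
y_i(t)=\mathbf B(t)^\top\mu_i+\varepsilon_i(t),\qquad \mu_i=\sum_{j=1}^Rp^1_{i_1j}\cdots p^d_{i_dj}\,\alpha_j,\qquad\alpha_j\in\mathbb R^M. \tag{1}
$$
The factors are unknown and deterministic.

Our target is the *trend space* $\mathbb A=\operatorname{span}(\alpha_1,\ldots,\alpha_R)$, whose dimension $s$ is known and satisfies $1\le s<M$. It determines the span of the trend functions at all times, including future ones. Let $\Pi$ be the orthogonal projector onto $\mathbb A$. We measure error by $\|\widehat\Pi-\Pi\|_F^2$. Section 5 explains why the target is a span rather than a list of trends.

Each cell enters the observed set $\Omega$ independently with probability $\pi$, and $N=\pi|\mathbb I|$. The record of an observed cell consists of times $t_{ia}$ and responses $y_{ia}$ with errors $\varepsilon_{ia}$, for $a=1,2,\ldots$. Zhang et al. (2020) estimate the vector $\theta$ of all factors and spline coefficients by minimizing
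$$
\sum_{i\in\Omega}(\mathbf y_i-\widehat{\mathbf y}_i)^\top\Sigma_i^{-1}(\mathbf y_i-\widehat{\mathbf y}_i)+\lambda\|\theta\|^2, \tag{2}
$$
where $\widehat{\mathbf y}_i$ is the fitted record and $\Sigma_i$ is its working covariance.

Throughout, $Q=4$ if $R=1$. Otherwise $Q$ is the smallest even integer with $Q\ge R^{d-1}+2d$.

## 3 The Proposed Method

### 3.1 General Methodology

Suppose that the times are drawn independently from an unknown distribution $\nu$, and put $G=\int\mathbf B\mathbf B^\top d\nu$. Suppose also that $\varepsilon_{ia}=\zeta_i(t_{ia})+\eta_{ia}$, where the $\zeta_i$ are independent copies of a Gaussian process and the $\eta_{ia}$ are independent measurement errors. Associate with each cell the unobserved vector
$$
Z_i=m_i+\xi_i,\qquad m_i=G\mu_i,\qquad\xi_i=\int\mathbf B(t)\zeta_i(t)\,d\nu(t).
$$
Then $\xi_i\sim N(0,\Xi)$ for an unknown matrix $\Xi$.

Let $\mathbb P_k$ be the set of ordered pairs of distinct cells with the same $k$th index. Draw $(I,I')$ uniformly from $\mathbb P_k$, put $(Z,Z')=(Z_I,Z_{I'})$, and write $E_k$ for expectation over the pair and the errors. For a polynomial $f(z,z')$, define
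$$
\mathbf h_k(f)=E_k\{Zf(Z,Z')\}-E_k(ZZ^\top)\,E_k\{\nabla_zf(Z,Z')\}. \tag{3}
$$
This is the estimating vector of Blanchard et al. (2006), applied to one member of a pair. Gaussian integration by parts gives $E_k(\xi_If)=\Xi\,E_k(\nabla_zf)$. Hence $\Xi$ cancels, and
$$
\mathbf h_k(f)=E_k(m_If)-\operatorname{avg}(m_im_i^\top)\,E_k(\nabla_zf)\in G\mathbb A. \tag{4}
$$

Let $H$ be the matrix with columns $\mathbf h_k(f)$, for all modes $k$ and all monomials $f$ of degree at most $Q-1$ in $z$ and at most $Q$ in $z'$. Its columns lie in $G\mathbb A$. The main task is to show that they span this space, stably and whatever the factors are.

### 3.2 Parameter Estimation

Although $Z_i$ is not observed, its moments have unbiased estimators. Put $z_{ia}=\mathbf B(t_{ia})y_{ia}$. Given $\zeta_i$, these vectors are independent and have mean $Z_i$. Therefore
$$
E(z_{i1,l_1}\cdots z_{ia,l_a})=E(Z_{i,l_1}\cdots Z_{i,l_a}),\qquad a\le Q, \tag{5}
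$$
for any coordinates $l_1\le\cdots\le l_a$. This identity requires no smoothness of the covariance function.

To estimate the expectation of a monomial in $(Z,Z')$, make the substitution (5) in each of the two records and average over the observed pairs in $\mathbb P_k$. Extending linearly to polynomials defines an empirical version $\widehat E_k$ of $E_k$.

### 3.3 Implementation

**Pair-moment algorithm**

1. (Records) List $Q$ observations of each record in random order and form $z_{i1},\ldots,z_{iQ}$. Let $\widehat G$ be the average of $\mathbf B(t_{i1})\mathbf B(t_{i1})^\top$ over $\Omega$.
2. (Pairs) Compute $\widehat H$ by replacing $E_k$ with $\widehat E_k$ in (3).
3. (Trend space) Return the projector $\widehat\Pi$ onto the $s$ leading left singular vectors of $\widehat G^{-1}\widehat H$. If a step is undefined, return any projector of rank $s$.

Within a subject, a sum over pairs has the form
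$$
\sum_{i\ne i'}A_iA'_{i'}=\Big(\sum_iA_i\Big)\Big(\sum_iA'_i\Big)-\sum_iA_iA'_i.
$$
Once the records are grouped by subject, the algorithm thus takes $O(|\Omega|)$ operations for fixed $d$, $R$ and $M$.

If all records are observed on a common grid with i.i.d. Gaussian error vectors, one may draw $Q$ times from the grid with replacement for each record. This reduces the problem to the setting above with $\eta_{ia}=0$, even when the grid has fewer than $Q$ points.

## 4 Theoretical Properties

We begin with the property of low-rank tensors that identifies the trend space. Let $I$ be a uniformly random cell. Obtain $I^{(k)}$ from $I$ by keeping the $k$th index and redrawing all the others.

**Theorem 1.** *There is $c=c(d,R)>0$ such that every real tensor $X$ of order $d$, of any size, with rank at most $R$ and $\operatorname{avg}X_i^2=1$, satisfies*
$$
\max_{1\le k\le d}\ \max_{0\le a,b\le Q}\ \big|E\big(X_I^aX_{I^{(k)}}^b\big)-\gamma_a\gamma_b\big|\ge c.
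$$

Theorem 1 says that either the entries are visibly non-Gaussian, or entries sharing a subject are visibly dependent. It needs no incoherence or conditioning assumption.

For the statistical results, fix $K\ge1$ and consider the following conditions.

**(C1)** Record lengths are nonrandom and at least $Q$. The times are i.i.d. from $\nu$ and independent of $\Omega$, and $\lambda_{\min}(G)\ge1/K$.

**(C2)** $\operatorname{avg}\|\mu_i\|^{4Q}\le K$, and $\operatorname{avg}(v^\top\mu_i)^2\ge1/K$ for every unit vector $v\in\mathbb A$.

**(C3)** $\varepsilon_{ia}=\zeta_i(t_{ia})+\eta_{ia}$. The $\zeta_i$ are copies of one centered, measurable Gaussian process with variance at most $K$. The $\eta_{ia}$ are centered, with $E\eta_{ia}^{2Q}\le K$. All these processes and variables are independent of each other and of the design.

Condition (C1) allows every record to have its own time points. Condition (C2) bounds the signal on average and requires each direction of the trend space to be present. Condition (C3) places no restriction on the serial correlation. Below, $c$, $C$ and $n_0$ are positive constants depending only on $d,R,\mathbf B$ and $K$, unless stated otherwise.

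**Theorem 2.** *Under (C1)–(C3), if $\min_kn_k\ge n_0$, the pair-moment estimator satisfies*
$$
E\|\widehat\Pi-\Pi\|_F^2\le C\min\Big\{1,\ \frac1N+\frac n{N^2}\Big\}.
$$

**Theorem 3.** *Let $K$ be sufficiently large in terms of $d,R$ and $\mathbf B$. Fix a design satisfying (C1), with $\min_kn_k\ge n_0$. Then*
$$
\inf_{\widehat\Pi}\ \sup\ E\|\widehat\Pi-\Pi\|_F^2\ge c\min\Big\{1,\ \frac1N+\frac n{N^2}\Big\},
$$
*where the supremum is over models (1) satisfying (C2) and (C3).*

Theorems 2 and 3 determine the minimax rate. Up to a constant, $N^2/n$ is the expected number of observed pairs sharing a subject of the largest mode. The lower bound uses a one-way random-effects model in which the factors of every other mode are known. Thus not knowing those factors costs only a constant.

We next examine criterion (2). Consider one component, both in the truth and in the fit, so that $\mu_i=u_i\alpha_0$ with $u$ of rank one and $\|\alpha_0\|=1$. Let all records share a fixed grid with basis matrix $B$, and let their errors be i.i.d. $N(0,\Sigma^0)$. The matrix $\Sigma^0$ and the common working covariance $\Sigma$ are fixed and positive definite. We take a basis with $B^\top\Sigma^{-1}B=I_M$ and put
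$$
\Phi=B^\top\Sigma^{-1}\Sigma^0\Sigma^{-1}B.
$$

**Theorem 4.** *In this setting, suppose that $1/K\le|u_i|\le K$ for all $i$ and that the fixed vector $\alpha_0$ is not an eigenvector of $\Phi$. Let $n\to\infty$ with $n\le N=o(n^2)$ and $0<\lambda=O(1)$. There is $c>0$, depending also on $\Phi$ and $\alpha_0$, such that, with probability tending to one, every global minimizer of (2) satisfies*
$$
\|\widehat\Pi-\Pi\|_F^2\ge c\,n^2/N^2.
$$
*Here $\widehat\Pi$ is the projector onto the span of the fitted coefficient vector.*

A correct working covariance gives $\Phi=I_M$, so Theorem 4 concerns misspecification only. For example, take two time points, $B=\Sigma=I_2$, and correlated errors of equal variance. The theorem then applies to every trend with $|h(t_1)|\ne|h(t_2)|$.

When Theorem 4 applies, the fit is inconsistent for $N\asymp n$, and its error dominates $N^{-1/2}$ throughout the stated range. This is an incidental-parameter effect (Neyman and Scott, 1948), analogous to the bias from many instruments (Bekker, 1994). A sandwich variance that treats the factors as given does not account for it. For scale, the sales data of Zhang et al. (2020) have $n^2\approx1.9\times10^9$ and fewer than $8\times10^7$ observations.

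Finally, we weaken (C3) to the usual assumption for estimating equations.

**(C3′)** The records are independent of each other and of $\Omega$, with $E(\varepsilon_{ia}\mid t_{ia})=0$ and $E\varepsilon_{ia}^2\le2K$.

**Theorem 5.** *Consider models satisfying (C1), (C2) and (C3′).*

*(i) If $N\ge Cn$, there is an estimator with $E\|\widehat\Pi-\Pi\|_F^2\le C/N$.*

*(ii) If $K$ is sufficiently large, $n_1=\cdots=n_d=n\ge n_0$ and $N\le n/2$, the minimax risk is at least $c$.*

Thus the Gaussian assumption is what lowers the threshold from $n$ to $\sqrt n$. The estimator in (i) uses split-sample instruments, an idea of Angrist and Krueger (1995). It requires a nonconvex global fit, and we do not claim that it can be computed efficiently.

## 5 Examples

The first example shows that the moment order in Theorem 1 must grow polynomially with the rank.

**Proposition 1.** *Theorem 1 is false if $Q$ is replaced by $2\lfloor R^{1/d}\rfloor$.*

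*Proof.* Put $m=\lfloor R^{1/d}\rfloor$. Give every subject an independent Haar-distributed $m\times m$ orthogonal matrix, and let $X_i=\operatorname{tr}(O^1_{i_1}\cdots O^d_{i_d})$. Expanding the trace shows that $X$ has rank at most $m^d\le R$.

For two cells sharing exactly one subject, the two matrix products are independent and Haar distributed. The entries are bounded, and terms with no subject in common are independent. Hence, as all $n_k\to\infty$, the pair moments converge in probability to $E(\operatorname{tr}O)^aE(\operatorname{tr}O)^b$. The first $2m$ moments of $\operatorname{tr}O$ equal those of $N(0,1)$ (Diaconis and Shahshahani, 1994; see Rains, 1998, for this range). Normalizing $X$ changes the pair moments by $o_p(1)$. ∎

The second example shows that individual trends can be much harder to estimate than their span. It uses the following lemma, which is also needed for Theorem 5.

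**Lemma 1.** *Let all $n_k=n$ and $N\le n/2$. Give the subjects independent uniform labels in a finite abelian group, and label each cell by the sum of its subjects' labels. With probability at least $2/3$, the set $\Omega$ is such that the labels of its cells are independent and uniform.*

*Proof.* Form the bipartite multigraph with one edge $(i_1,i_2)$ for each $i\in\Omega$. Counting double edges as cycles, the expected number of cycles is at most
$$
\sum_{l\ge1}n^{2l}(\pi n^{d-2})^{2l}=\sum_{l\ge1}(N/n)^{2l}\le1/3.
$$
If the graph is a forest, the label of a leaf makes the label of its cell uniform and independent of the other cell labels. Remove this cell and repeat. ∎

**Proposition 2.** *Let $R=s=7$, $M\ge8$, all $n_k=n$ and $N\le n/2$, and fix any known error law satisfying (C3). There are two orthonormal systems of trend coefficients with the same span, and one distribution of $\pm1$ factors, whose data distributions are within total variation distance $1/3$. Four vectors of the second system make an angle of at least $60^\circ$ with the line through every vector of the first.*

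*Proof.* Take labels in $\mathbb Z_2^3$, and let the factors of a subject be the seven nontrivial characters of its label. A cell with label $g$ then has weight vector $u(g)=(\chi(g))_{\chi\ne1}$. These eight vectors have squared norm $7$ and mutual inner products $-1$, so they form a regular simplex in $\mathbb R^7$.

For $g_0\ne0$, the reflection $O$ in the hyperplane orthogonal to $u(0)-u(g_0)$ permutes them. By Lemma 1, the coefficient systems $(e_j)_{j\le7}$ and $(Oe_j)_{j\le7}$ give the same data distribution on a set of designs of probability at least $2/3$. The vector $u(0)-u(g_0)$ has four entries equal to $2$ and three equal to $0$. Hence four of the vectors $Oe_j$ have all their entries in $\{0,\pm1/2\}$. ∎

In this example, (C2) holds with probability tending to one for a fixed large $K$. Theorem 2 therefore recovers the span when $\sqrt n\ll N\le n/2$, although the individual trends cannot be recovered.

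## 6 Discussion

We have shown that, with Gaussian serial errors and sufficiently long records, the span of the DTRS trends can be separated from an unknown correlation long before the tensor can be completed. The information comes from records that share a subject, and Theorem 1 guarantees that it is present for every choice of factors satisfying (C2).

The results concern rates, under uniform sampling and a fixed spline basis. We have not optimized the constants or tested the estimator numerically. The worst-case moment order is large: $d=3$ and $R=4$ give $Q=22$. Its exact growth, which lies between $R^{1/d}$ and $R^{d-1}$, remains open. Other open problems are the minimax rate for irregular records shorter than $Q$ and the construction of efficient confidence sets when $N\asymp n$.

## Supplementary Material

### S1 Proof of Theorem 1

For $R=1$, scale each factor vector to have mean square one, and let $\kappa_k$ be its mean fourth power. Then
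$$
E(X_I^2X_{I^{(k)}}^2)=\kappa_k,\qquad EX_I^4=\prod_k\kappa_k.
$$
The numbers $\kappa_k$ cannot all be close to $1$ while their product is close to $3$.

Now let $R\ge2$. Suppose, for a contradiction, that all the stated moments converge to $\gamma_a\gamma_b$ along a sequence of tensors.

*Step 1: a pointwise bound.* Put $\rho(i_1)=E(X_I^2\mid I_1=i_1)$. For each $k\ge2$, choose a basis of the span of the mode-$k$ factor vectors that is orthonormal under the uniform distribution on $[n_k]$. Let $\ell_k$ be the sum of the squares of these basis functions, so that $E\ell_k\le R$.

Every slice $X(i_1,\cdot)$ lies in the tensor product of these spans. Its coefficients in the product basis have squared norm $\rho(i_1)$. The Cauchy–Schwarz inequality gives $X_i^2\le\rho(i_1)\prod_{k\ge2}\ell_k(i_k)$. With $\beta=1/(d-1)$, the arithmetic-geometric mean inequality yields
$$
|X_i|^{2\beta}\le\rho(i_1)^\beta\,\beta\sum_{k\ge2}\ell_k(i_k). \tag{6}
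$$

*Step 2: reweighting toward large entries.* Let $P_*$ be the distribution on cells proportional to $X_i^{Q-4}$, with expectation $E_*$. The convergence of moments gives
$$
E_*X^2\to Q-3,\qquad E_*X^4\to(Q-3)(Q-1). \tag{7}
$$
Relative to the uniform distribution, the $k$th marginal of $P_*$ has density
$$
w_k(i_k)=E(X_I^{Q-4}\mid I_k=i_k)\big/EX_I^{Q-4}.
$$
Since $I$ and $I^{(k)}$ are conditionally i.i.d. given $I_k$,
$$
Ew_k^2=E\big(X_I^{Q-4}X_{I^{(k)}}^{Q-4}\big)\big/\big(EX_I^{Q-4}\big)^2\to1.
$$
Similarly $E\rho^2\to1$. Both $w_k$ and $\rho$ have mean one, so they converge to one in $L^2$.

Fix $\epsilon>0$. Let $\mathcal E$ be the set of cells on which $\rho$ and all the $w_k$ are at most $1+\epsilon$. An event that depends only on $i_k$ and has uniform probability $p$ has $P_*$-probability at most $(p\,Ew_k^2)^{1/2}$. Hence $P_*(\mathcal E^c)\to0$, and (7) with the Cauchy–Schwarz inequality gives $E_*(|X|^{2\beta}1_{\mathcal E^c})\to0$. By (6),
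$$
E_*(|X|^{2\beta}1_{\mathcal E})\le(1+\epsilon)^\beta\beta\sum_{k\ge2}E\big(\ell_kw_k1\{w_k\le1+\epsilon\}\big)\le(1+\epsilon)^2R.
$$
Since $\epsilon$ is arbitrary, $\limsup E_*|X|^{2\beta}\le R$.

*Step 3: the contradiction.* Hölder's inequality gives
$$
E_*|X|^{2\beta}\ge(E_*X^2)^{2-\beta}\big/(E_*X^4)^{1-\beta}.
$$
Using (7) and Bernoulli's inequality,
$$
\liminf\big(E_*|X|^{2\beta}\big)^{d-1}\ge(Q-3)\Big(1-\frac2{Q-1}\Big)^{d-2}\ge Q-2d+1>R^{d-1}.
$$
This contradicts Step 2. ∎

### S2 Proof of Theorem 2

*Step 1: the $s$th singular value of $H$ is bounded below.* By (4), it suffices to show that $\|v^\top H\|\ge c$ for all unit $v\in G\mathbb A$ when $\min_kn_k\ge n_0$. If no such constants exist, there is a sequence of models and unit vectors with $\min_kn_k\to\infty$ and $v^\top H\to0$.

The tensor $X_i=v^\top m_i$ has rank at most $R$. Put $\tau^2=\operatorname{avg}X_i^2$ and $\sigma^2=v^\top\Xi v$. Both are bounded above. Writing $v=Gv_0$ with $v_0\in\mathbb A$, we have $v_0^\top Gv=1$ and $\|v_0\|\le K$. Thus $\|\Pi Gv\|\ge1/K$, and (C2) gives $\tau^2\ge K^{-3}$.

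Let $W=v^\top Z$, $W'=v^\top Z'$ and $\omega^2=\tau^2+\sigma^2$. The polynomial $(v^\top z)^a(v^\top z')^b$ has bounded coefficients. Applying (3) to it shows that, for every $k$,
$$
E_k(W^{a+1}W'^b)-a\,\omega^2E_k(W^{a-1}W'^b)\to0,\qquad0\le a<Q,\quad0\le b\le Q,
$$
where the second term is absent for $a=0$. Induction on $a$ gives
$$
E_k(W^aW'^b)=\gamma_a\omega^aE_k(W'^b)+o(1).
$$
Since $W$ and $W'$ have the same law, the case $b=0$ then gives $E_k(W^aW'^b)=\gamma_a\gamma_b\omega^{a+b}+o(1)$ for all $a,b\le Q$.

Let $J_a$ be the Hermite polynomial with variance parameter $\sigma^2$. It has degree $a$ and bounded coefficients, and $EJ_a(x+\sigma g)=x^a$ for $g\sim N(0,1)$. Therefore
$$
E_k(X_I^aX_{I'}^b)=E_k\{J_a(W)J_b(W')\}=\gamma_a\gamma_b\tau^{a+b}+o(1).
$$

Put $L_k=|\mathbb I|/n_k$. The pair $(I,I^{(k)})$ has equal members with probability $1/L_k\to0$ and is otherwise uniform on $\mathbb P_k$. Since $\operatorname{avg}|X_i|^{2Q}$ is bounded, its moments obey the same formula. This contradicts Theorem 1 for $X/\tau$.

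*Step 2: variance of the pair moments.* Regard every cell as having a potential record, and let $\delta_i=1\{i\in\Omega\}$. Let $A_i$ and $A'_i$ be two products of the form (5), with the empty product allowed. The statistic
$$
U=\frac1{\pi^2|\mathbb P_k|}\sum_{(i,i')\in\mathbb P_k}\delta_i\delta_{i'}A_iA'_{i'}
$$
is unbiased for the corresponding moment under $E_k$. By Hölder's inequality, $EA_i^2$ and $EA_i'^2$ are at most $Cb_i^2$, where $b_i=(1+\|\mu_i\|)^Q$. Condition (C2) gives $\operatorname{avg}b_i^4\le C$.

Two summands are independent unless they share a cell. Their covariance is at most $C\pi^2b_i^2b_{i'}^2$ if they share both cells, and at most $C\pi^3b_i^2b_{i'}b_{i''}$ if they share only $i$. Bound these products by sums of fourth powers. Since $|\mathbb P_k|=n_kL_k(L_k-1)$ and $N=\pi n_kL_k$,
$$
\operatorname{var}(U)\le C\,\frac{\pi^2n_kL_k^2+\pi^3n_kL_k^3}{\pi^4n_k^2L_k^4}=C\Big(\frac{n_k}{N^2}+\frac1N\Big).
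$$

*Step 3: perturbation.* Collect these finitely many statistics, together with $|\Omega|/N$ and $N^{-1}\sum_\Omega\mathbf B(t_{i1})\mathbf B(t_{i1})^\top$, in a vector $\widehat\vartheta$. Its mean $\vartheta$ is bounded, and
$$
E\|\widehat\vartheta-\vartheta\|^2\le C(1/N+n/N^2).
$$

The matrix $\widehat G^{-1}\widehat H$ is a rational function of $\widehat\vartheta$, with value $G^{-1}H$ at $\vartheta$. There the normalized counts equal one and $\lambda_{\min}(G)\ge1/K$. The function is therefore $C$-Lipschitz on a ball of radius $c$ about $\vartheta$.

By Step 1, $G^{-1}H$ has column space $\mathbb A$ and $s$th singular value at least $c$. On a possibly smaller ball, the perturbation bound of Wedin (1972) gives $\|\widehat\Pi-\Pi\|_F\le C\|\widehat\vartheta-\vartheta\|$. The same inequality holds outside that ball because its left side is bounded. Squaring and taking expectations completes the proof. ∎

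### S3 Proof of Theorem 3

Assume $n_1=n$. Let $\phi_2,\ldots,\phi_s$ be functions on $[n_2]$ that have mean zero, are orthonormal under the uniform distribution and are bounded by $\sqrt2$. Discrete cosines have these properties. For a unit vector $\alpha\in\operatorname{span}(e_1,e_2)$, set
$$
\mu_i=g_{i_1}\alpha+\sum_{j=2}^s\phi_j(i_2)e_{j+1},\qquad\varepsilon_i(t)=\mathbf B(t)^\top V_i,\qquad V_i\sim N(0,2I_M-\alpha\alpha^\top). \tag{8}
$$
Give $g_1,\ldots,g_n$ independent standard normal priors. For large $K$ and $n_0$, condition (C3) holds, and (C2) holds with prior probability at least $0.95$.

Compare $\alpha=e_1$ with $\alpha'=e_1\cos\psi+e_2\sin\psi$. The two projectors are at distance $\Delta$, where $\Delta^2=2\sin^2\psi$. The data are a function of the design and the vectors $g_{i_1}\alpha+V_i$, $i\in\Omega$, so we may reveal these vectors.

Consider a subject of mode 1 with $m\ge1$ observed cells. An orthogonal transformation turns its $m$ vectors into independent centered Gaussian vectors. One has covariance $2I_M+(m-1)\alpha\alpha^\top$, and the other $m-1$ have covariance $2I_M-\alpha\alpha^\top$. For $x>-1$,
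$$
\mathrm{KL}\big\{N(0,I_M+x\alpha\alpha^\top),\,N(0,I_M+x\alpha'\alpha'^\top)\big\}=\frac{x^2\sin^2\psi}{2(1+x)}.
$$
Taking $x=(m-1)/2$ and $x=-1/2$ shows that this subject contributes at most $(m-1)\sin^2\psi/2$ to the divergence. Since $(m-1)_+\le\min\{m,m(m-1)\}$, the total divergence is at most $\tfrac12\sin^2\psi\,\min\{N,N^2/n\}$.

Choose $\sin^2\psi=\tfrac12\min\{1,1/N+n/N^2\}$. The divergence is then at most $1/2$, and so is the total variation distance by Pinsker's inequality. For any estimator, the probabilities of an error of at least $\Delta/2$ under the two hypotheses sum to at least $1/2$. Removing the parameters that violate (C2) leaves a sum of at least $0.4$. The maximal risk is therefore at least $\Delta^2/20$. ∎

### S4 Proof of Theorem 4

We use the theorem of Warren (1968): $k$ real polynomials of degree at most $d$ in $p\le k$ variables realize at most $(4edk/p)^p$ patterns of nonzero signs. Its use for low-rank models follows Srebro, Alon and Jaakkola (2005), and the packing argument below is adapted from Dudley (1978).

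**Lemma 2.** *Fix any $\Omega$. Let $\mathbb V\subset\mathbb R^\Omega$ consist of the restrictions of tensors of rank at most two, and let $x\in\mathbb R^\Omega$ be standard Gaussian. With probability at least $1-e^{-n}$, we have $|\langle x,w\rangle|\le C\sqrt n\,\|w\|$ for all $w\in\mathbb V$.*

*Proof.* The symmetric cone $\mathbb V$ is the image of a polynomial map of degree $d$ in $p=2\sum_kn_k$ variables. Suppose that it contains $J$ unit vectors at mutual distances at least $\epsilon$. A Gaussian linear functional gives two of them opposite signs with probability at least $\epsilon/4$. A union bound therefore yields $k=p+\lceil8\epsilon^{-1}\log J\rceil$ functionals under which all $J$ sign patterns differ. Warren's theorem gives $J\le(4edk/p)^p$, and hence $\log J\le Cp\log(C/\epsilon)$. Dudley's entropy integral bounds the expected supremum over unit vectors by $C\sqrt n$. Gaussian concentration gives the stated probability. ∎

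All bounds in the rest of this proof hold with probability tending to one. Norms and inner products of tensors are taken over $\Omega$, except that $\|w\|_F$ refers to the whole tensor. Note that $\sqrt N=o(n)$.

Put $Y_i=B^\top\Sigma^{-1}\mathbf y_i$, and decompose it as
$$
Y_i=(u_i+x_i)\alpha_0+V_i,\qquad V_i\perp\alpha_0.
$$
The noise $x_i\alpha_0+V_i$ has covariance $\Phi$. Gaussian regression gives $V_i=x_ib+V'_i$, where $V'_i$ is independent of $x_i$. Since $\alpha_0$ is not an eigenvector of $\Phi$, we have $b\ne0$.

If the fitted coefficient vector is zero or orthogonal to $\alpha_0$, the conclusion is immediate. Otherwise write the fitted value of $\mu_i$ as $w_i(\alpha_0+a)$, where $w$ has rank at most one and $a\perp\alpha_0$. Minimizing the penalty over rescalings of the $d+1$ parameter vectors turns (2), up to a constant, into
$$
F(a,w)=\|u+x-w\|^2-2a^\top S(w)+\|a\|^2\|w\|^2+(1+\|a\|^2)^{1/(d+1)}\Lambda(w),
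$$
where
$$
S(w)=\sum_{i\in\Omega}w_iV_i,\qquad\Lambda(w)=(d+1)\lambda\|w\|_F^{2/(d+1)}.
$$
In particular, $\Lambda(u)=O(n^{d/(d+1)})=o(n)$. Let $(\hat a,\hat w)$ be a global minimizer. Let $\tilde w$ minimize $F(0,\cdot)$, chosen as a function of $\Omega$ and $x$ only.

*Step 1: the factors absorb noise of order $n$.* Assume $n_1=n$. Let $D$ be the orthogonal projector of $\mathbb R^\Omega$ onto the arrays of the form $(c_{i_1}u_i)$. Its rank is the number of observed subjects of mode 1. Each is observed independently with probability at least $1-e^{-1}$, so $\|Dx\|^2\ge cn$.

The array $u+Dx$ extends to a rank-one tensor $(1+c_{i_1})u_i$. Given $\Omega$, the coefficients $c_{i_1}$ are centered with bounded variance, so the penalty of this tensor is $o_p(n)$. Comparing it with $\tilde w$ gives
$$
2\langle x,\tilde w-u\rangle\ge\|Dx\|^2-o_p(n).
$$
Since $\langle x,u\rangle=O_p(\sqrt N)$, we obtain $\langle x,\tilde w\rangle\ge cn$.

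*Step 2: rotating the trend lowers the criterion.* Comparison with $w=0$ gives $\|\tilde w\|^2+\Lambda(\tilde w)\le CN$. The vectors $V'_i$ are independent of $(\Omega,x)$, so
$$
S(\tilde w)=\langle x,\tilde w\rangle b+O_p(\sqrt N),\qquad\|S(\tilde w)\|\ge cn.
$$
Also $F(a,\tilde w)\le F(0,\tilde w)-2a^\top S(\tilde w)+CN\|a\|^2$. Minimizing over $a$ yields
$$
F(\hat a,\hat w)\le F(0,\tilde w)-c\,n^2/N. \tag{9}
$$

*Step 3: a smaller rotation cannot achieve this decrease.* Each coordinate of the array $\Delta_i=\hat w_i(\alpha_0+\hat a)-u_i\alpha_0$ belongs to $\mathbb V$. Compare the minimizer with the truth and apply Lemma 2 to each coordinate of the noise. This gives
$$
\|\Delta\|^2\le C\sqrt n\,\|\Delta\|+\Lambda(u).
$$
Taking the component along $\alpha_0$, we get $\|\hat w-u\|\le\|\Delta\|\le C\sqrt n$. A second application of Lemma 2 gives
$$
\|S(\hat w)\|\le\|S(u)\|+C\sqrt n\,\|\hat w-u\|\le Cn.
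$$
Consequently,
$$
F(\hat a,\hat w)\ge F(0,\hat w)-Cn\|\hat a\|\ge F(0,\tilde w)-Cn\|\hat a\|.
$$
Together with (9), this implies $\|\hat a\|\ge cn/N$. The conclusion follows from $\|\widehat\Pi-\Pi\|_F^2=2\|\hat a\|^2/(1+\|\hat a\|^2)$. ∎

### S5 Proof of Theorem 5

(i) We use only $z_i=\mathbf B(t_{i1})y_{i1}$. It has mean $m_i$, and $\operatorname{avg}E\|z_i\|^2\le C$. Split $\Omega$ into $\Omega_1$ and $\Omega_2$ by fair coin tosses.

For a constant $A$, let $\mathcal C$ be the class of $\mathbb R^M$-valued arrays whose coordinates are tensors of rank at most $R$, clipped to $[-A,A]$. Choose $\hat m\in\mathcal C$ to minimize, within $1/N$,
$$
\frac2N\sum_{i\in\Omega_1}\big(\|w_i\|^2-2z_i^\top w_i\big),\qquad w\in\mathcal C.
$$
The expectation of this criterion is $\operatorname{avg}\|w_i-m_i\|^2$ minus a constant. Let $D$ be its largest absolute deviation from its expectation over $\mathcal C$.

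By Warren's theorem, each coordinate class has VC-subgraph dimension $O(n)$. Its $L^2$ covering numbers under any probability measure are therefore at most $(CA/\epsilon)^{Cn}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The $i$th summand is Lipschitz in $w_i$ with constant $C_A(1+\|z_i\|)$. Symmetrization and the entropy integral, with weights $(1+\|z_i\|)^2$, give $ED\le C_A\sqrt{n/N}$. The Efron–Stein inequality gives $\operatorname{var}(D)\le C_A/N$.

Comparison with the clipped true array yields
$$
\operatorname{avg}\|\hat m_i-m_i\|^2\le C/A^2+2D+1/N.
$$
Take $A$ large and then $N/n$ large. The left side is then below any prescribed constant, outside an event of probability at most $C/N$.

Given $\Omega_1$ and its records, each remaining cell enters $\Omega_2$ independently with probability $\pi'=\pi/(2-\pi)$. Put
$$
\widehat H_1=\frac1{\pi'|\mathbb I|}\sum_{i\in\Omega_2}z_i\hat m_i^\top,\qquad H_1=\frac1{|\mathbb I|}\sum_{i\notin\Omega_1}m_i\hat m_i^\top.
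$$
Conditionally, $\widehat H_1$ has mean $H_1$ and mean squared error at most $C/N$. The matrix $H_1$ is bounded, and its columns lie in $G\mathbb A$.

Replacing $\hat m_i$ by $m_i$ changes $H_1$ by at most $C(\operatorname{avg}\|\hat m_i-m_i\|^2)^{1/2}$. The resulting matrix has mean $(1-\pi/2)\operatorname{avg}(m_im_i^\top)$ and variance at most $C/N$. By (C1) and (C2), the $s$th singular value of $H_1$ is thus at least $c$, outside an event of probability at most $C/N$. Estimate $\mathbb A$ by the $s$ leading left singular vectors of $\widehat G^{-1}\widehat H_1$. The perturbation argument of Section S2 gives risk at most $C/N$.

(ii) Let $u$ be a rank-one tensor with independent uniform $\pm1$ factors, and let $\sigma_i$ be independent uniform signs. Compare the models
$$
\mu_i=u_ie_1,\quad\varepsilon_i(t)=\sigma_i\mathbf B(t)^\top e_2\qquad\text{and}\qquad\mu_i=u_ie_2,\quad\varepsilon_i(t)=\sigma_i\mathbf B(t)^\top e_1.
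$$
Add to both signals the $s-1$ fixed components in (8). For large $K$, condition (C3′) holds. The averages of $u_i\phi_j(i_2)$ tend to zero in probability, so (C2) holds with prior probability at least $0.95$ when $n\ge n_0$.

By Lemma 1, with probability at least $2/3$ the design makes the observed $u_i$ independent uniform signs. On such designs the two data distributions coincide, so their total variation distance is at most $1/3$. The two projectors are at distance $\sqrt2$, and the testing argument of Section S3 completes the proof. ∎
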